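# A Short Proof of the Cubic Equation and the Variance Bound for Random Projections With Extra Vectors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Li, Kuang, Li and Kang studied the maximum likelihood estimator of an inner product from Gaussian random projections when norms and inner products with $n$ extra vectors are stored. They proved that the estimator solves a cubic equation for every $n$, and they bounded its asymptotic variance in terms of angles. We give a short, self-contained proof of both results. One change of basis shows that the likelihood depends on the unknown only through two independent scaled chi-square variables. The cubic and an exact formula for the variance then follow from a derivative with two terms. The same argument shows that an additional vector never increases the asymptotic variance, and that the cubic can be formed in $O(k+n)$ operations per pair, where $k$ is the number of projections.

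**INDEX TERMS** Fisher information, Gram matrices, inner products, maximum likelihood estimation, random projections.

## I. INTRODUCTION

Computing all inner products among $q$ vectors in $\mathbb R^p$ directly costs $O(q^2p)$ operations. Random projections lower this cost by shortening the vectors first. Let $R\in\mathbb R^{k\times p}$ have independent $\mathcal N(0,1)$ entries, put $T=R/\sqrt k$, and replace each vector $x_i$ by $v_i=Tx_i$. Since $\mathbb E[T^TT]$ is the identity,

$$\mathbb E[v_1^Tv_2]=x_1^Tx_2=:a. \tag{I.1}$$

Thus $a$ can be estimated in $O(k)$ operations. The estimate can be improved if some exact information is stored with the projections. This paper simplifies the analysis of the improvement proposed in [1].

### A. RELATED LITERATURE

Stored norms were used by Li, Hastie and Church [2]. Extra vectors were used for sign random projections in [3] and for Gaussian projections in [1]. Related likelihood and control variate methods appear in [4], [5]. Kang et al. [6] connect these two methods in exponential families, expressing the asymptotic variance through the covariance matrix of the sufficient statistics. We know of no proof of the two theorems of [1] for general $n$ other than the original one.

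The ingredients of our proof are classical. Removing the component in a known subspace is the construction behind partial correlation [7]. Błasiok and Tsourakakis [8] keep that component exactly and randomly project the remainder. The interval of admissible values for one entry of a positive definite matrix is well known; see [9], and [10] for related bounds on inner products. Decoupling two normal variables by their standardized sum and difference goes back at least to Pitman [11]. Our contribution is to combine these devices into a proof of the theorems of [1].

### B. RANDOM PROJECTIONS WITH KNOWN NORMS

The starting point of [1] is the following result on the maximum likelihood estimator (MLE).

**Proposition 1 ([2]):** If $m_1=\|x_1\|^2$ and $m_2=\|x_2\|^2$ are known, the MLE of $a$ is a root of

$$t^3-(v_1^Tv_2)t^2+\left(m_1\|v_2\|^2+m_2\|v_1\|^2-m_1m_2\right)t-m_1m_2\,v_1^Tv_2, \tag{I.2}$$

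and its asymptotic variance is

$$\sigma_0^2=\frac{(m_1m_2-a^2)^2}{k(m_1m_2+a^2)}. \tag{I.3}$$

This is the classical problem of estimating a normal correlation with known variances; see [12, Sec. 3]. We do not use Proposition 1. It is the case $n=0$ of what we prove.

### C. FROM KNOWN NORMS TO EXTRA VECTORS

Fix extra vectors $x_3,\dots,x_{n+2}$. Define the Gram matrices $A=(x_i^Tx_j)$ and $G=(v_i^Tv_j)$, both of order $n+2$. As in [1], we assume throughout that $\det A\ne0$, and that every entry of $A$ is known except the two entries equal to $a$.

Let $A(t)$ be $A$ with those two entries replaced by $t$. The $k$ rows of $[v_1,\dots,v_{n+2}]$ are independent with law $\mathcal N(0,A/k)$. Up to an additive constant, the log likelihood is therefore

$$l(t)=-\frac k2\Big(\log|A(t)|+\operatorname{tr}\big(A(t)^{-1}G\big)\Big), \tag{I.4}$$

defined where $A(t)$ is positive definite. An MLE $\hat a$ is a maximizer of $l$. Its asymptotic variance, written $\operatorname{Var}(\hat a,n)$ in [1], is the inverse Fisher information

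$$\sigma_n^2=-1/\mathbb E[l''(a)]. \tag{I.5}$$

### D. OUR RESULTS

The main results of [1] are its Theorem 6, on $\sigma_n^2$, and its Theorem 9, on the equation for $\hat a$. They are obtained there from five lemmas, by differentiating and expanding determinants and adjugates of order $n+2$.

We prove them as Theorems 3 and 5, from a single lemma which separates the likelihood before anything is differentiated. The complete proof is in Appendices A–C. Corollaries 4 and 6 are by-products and are not needed for the theorems.

Several displays are corrupted in the copy of [1] available to us, including the variance bound, the cubic and its auxiliary matrices. We state the two results in the form that the derivations in [1, Appendices E–G] yield.

### E. NOTATION

- $|\cdot|$ denotes the determinant of a matrix. An empty determinant is $1$.
- $D$ is the Gram matrix of the extra vectors, and $P$ is the orthogonal projection onto their span.
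- $y_j=x_j-Px_j$ for $j=1,2$. These residuals are linearly independent because $|A|\neq0$.
- $e_1,e_2$ are the first two coordinate vectors of $\mathbb R^{n+2}$, and $J=e_1e_2^T+e_2e_1^T$. Thus $A(t)=A+(t-a)J$.
- $(\log|A|)'$ is the derivative of $\log|A(t)|$ at $t=a$.

## II. MAXIMUM LIKELIHOOD ESTIMATION

Put

$$c=(Px_1)^T(Px_2),\qquad r=\|y_1\|\|y_2\|,\qquad L=c-r,\qquad U=c+r. \tag{II.6}$$

Since $a=c+y_1^Ty_2$, the numbers $L$ and $U$ are the Cauchy–Schwarz bounds on $a$. The proof rests on the two vectors

$$d_\pm=\sqrt{\frac r2}\left(\frac{y_1}{\|y_1\|}\pm\frac{y_2}{\|y_2\|}\right). \tag{II.7}$$

They are the diagonals of a rhombus, so they are perpendicular to each other. They are also perpendicular to every extra vector. Their squared lengths are $r\pm y_1^Ty_2$, that is, $\|d_+\|^2=a-L$ and $\|d_-\|^2=U-a$. Each diagonal therefore gives an estimate of $a$:

$$a_+=L+S_+,\qquad a_-=U-S_-,\qquad\text{where } S_\pm=\|Td_\pm\|^2. \tag{II.8}$$

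These estimates use only stored data. Indeed, with $w_j=(x_j^Tx_3,\dots,x_j^Tx_{n+2})^T$,

$$c=w_1^TD^{-1}w_2,\qquad \|y_j\|^2=\|x_j\|^2-w_j^TD^{-1}w_j,\qquad Ty_j=v_j-[v_3,\dots,v_{n+2}]D^{-1}w_j. \tag{II.9}$$

**Lemma 2:**

1. The variables $kS_+/(a-L)$ and $kS_-/(U-a)$ are independent, each with law $\chi_k^2$. In particular, $\mathbb E[a_\pm]=a$.
2. The matrix $A(t)$ is positive definite exactly when $L<t<U$. For such $t$,

$$|A(t)|=|D|(t-L)(U-t), \tag{II.10}$$

$$l(t)=\text{const}-\frac k2\left(\log(t-L)+\frac{S_+}{t-L}+\log(U-t)+\frac{S_-}{U-t}\right), \tag{II.11}$$

where the constant does not depend on $t$. Hence

$$l'(t)=\frac k2\left(\frac{a_+-t}{(t-L)^2}+\frac{a_--t}{(U-t)^2}\right). \tag{II.12}$$

Differentiating (II.12) gives the variance, and clearing its denominators gives the cubic. We take these in turn.

### A. THE BEHAVIOR OF THE VARIANCE

**Theorem 3 (cf. [1, Theorem 6]):** For every $n\ge0$,

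$$\frac1{\sigma_n^2}=\frac k2\left(\frac1{(a-L)^2}+\frac1{(U-a)^2}\right). \tag{II.13}$$

Moreover:

1. If every extra vector is perpendicular to both $x_1$ and $x_2$, then $\sigma_n^2=\sigma_0^2$.
2. Suppose the extra vectors are mutually orthogonal, and let

$$s_i=\max_{j=1,2}\frac{(x_i^Tx_j)^2}{\|x_i\|^2\|x_j\|^2},\qquad i=3,\dots,n+2. \tag{II.14}$$

Then

$$\sigma_n^2\le\frac2k\left(\frac{2}{\left(\|x_1\|^2\|x_2\|^2-a^2\right)\prod_{i=3}^{n+2}(1-s_i)}+\big((\log|A|)'\big)^2\right)^{-1}. \tag{II.15}$$

Reference [1] also assumes mutual orthogonality in the first part and $s_i>0$ in the second. Neither assumption is needed.

Formula (II.13) explains why extra vectors help. For a given $k$, the variance is determined by the distances from $a$ to the two ends of its admissible interval, and storing more information can only shrink that interval.

**Corollary 4:** Append any extra vector $x$ that preserves linear independence. Then $\sigma_{n+1}^2\le\sigma_n^2$, with equality exactly when $x$ is perpendicular to both $y_1$ and $y_2$.

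### B. THE EQUATION FOR $\hat a$

Our form of the cubic needs no further notation. To give the determinant form used in [1] as well, let $W^{(1)}$ be the matrix $W$ without its first two rows and columns, and let $W^{(2)}$ be $W$ without its first row and second column. For square matrices $W,Z$ of equal order, let $N(W,Z)$ be the sum over $i$ of the determinant of $W$ with its $i$th row replaced by that of $Z$. This is the operation of [1, Definition 7].

**Theorem 5 (cf. [1, Theorem 9]):** For all $n\ge0$ and $k\ge1$, an MLE exists almost surely, and every MLE is a root of the cubic

$$f(t)=(U-t)^2(t-a_+)+(t-L)^2(t-a_-). \tag{II.16}$$

In expanded form,

$$\begin{aligned}|D|^2f(t)={}&2\alpha_1^2t^3+(3\alpha_1\alpha_2+\alpha_2\beta_1-\alpha_1\beta_2)t^2\\&+(2\alpha_1\alpha_3+\alpha_2^2+2\alpha_3\beta_1-2\alpha_1\beta_3)t\\&+(\alpha_2\alpha_3+\alpha_3\beta_2-\alpha_2\beta_3),\end{aligned} \tag{II.17}$$

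where, with $F=A(0)$,

$$\begin{aligned}\alpha_1&=-|F^{(1)}|,&\alpha_2&=-2|F^{(2)}|,&\alpha_3&=|F|,\\ \beta_1&=-N(F^{(1)},G^{(1)}),&\beta_2&=-2N(F^{(2)},G^{(2)}),&\beta_3&=N(F,G).\end{aligned} \tag{II.18}$$

The proof shows that the $\alpha_i$ are the coefficients of $|A(t)|$ and the $\beta_i$ are those of $\operatorname{tr}(\operatorname{adj}(A(t))G)$. They are thus the six numbers of [1], where they are written with matrices of order $n+2$ in place of minors.

The equation $f(\hat a)=0$ says that $\hat a$ is a weighted average of the two estimates in (II.8):

$$\hat a=h(\hat a)\,a_++\big(1-h(\hat a)\big)\,a_-,\qquad h(t)=\frac{(U-t)^2}{(U-t)^2+(t-L)^2}. \tag{II.19}$$

For $n=0$, this is the control variate fixed point equation of [6] in different coordinates. It lets us justify calling (I.5) the asymptotic variance without appealing to general likelihood theory.

**Corollary 6:** Fix the vectors and let $k\to\infty$. For any measurable choice of the MLE, $(\hat a-a)/\sigma_n$ converges in distribution to $\mathcal N(0,1)$, and $\operatorname{Var}(\hat a)/\sigma_n^2\to1$.

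## III. COMPUTATION

### A. COMPUTATIONAL COST

Take the extra vectors orthonormal, as [1] does for its implementation, so that $D$ is the identity in (II.9).

**Procedure 1: Computing $\hat a$**

1. Once for each data vector $x_j$, store $w_j$, $\|y_j\|$ and $z_j=Ty_j/\|y_j\|$.
2. For a pair $x_1,x_2$, compute $c=w_1^Tw_2$, $r=\|y_1\|\|y_2\|$ and $S_\pm=\frac r2\|z_1\pm z_2\|^2$.
3. Among the roots of (II.16) in $(L,U)$, return one that maximizes (II.11).

Given the data stored in [1], Step 1 takes $O((n+1)k)$ operations per data vector. Forming the cubic then takes $O(k+n)$ operations per pair, compared with $O(k+n^2)$ in [1]. The estimator is the same, so we report no new simulations.

### B. AN EXAMPLE

Let $x_1=(1,0,1)^T$, $x_2=(3,4,2)^T$ and $x_3=(0,0,1)^T$. Then $a=5$, $c=2$, $r=5$ and $(L,U)=(-3,7)$. The extra vector lowers the scaled variance from $k\sigma_0^2=1089/83\approx13.12$ to $k\sigma_1^2=128/17\approx7.53$. Here $s_3=1/2$, and (II.15) gives $k\sigma_1^2\le4224/553\approx7.64$.

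## IV. CONCLUSION AND FUTURE WORK

For any number of extra vectors, estimating the inner product amounts to estimating the squared lengths of two perpendicular vectors when the sum of those squared lengths is known. Both main theorems of [1] follow from this description.

Formula (II.13) depends on the extra vectors only through their span. A natural next question is which subspace of a given dimension minimizes the average variance over all pairs in a dataset, and how close the leading singular vectors used in [1] come to that optimum.

## APPENDIX A
## PROOF OF LEMMA 2

*Proof:* 1. The vectors $d_+$ and $d_-$ are nonzero and perpendicular. Hence $Rd_+/\|d_+\|$ and $Rd_-/\|d_-\|$ are independent standard normal vectors in $\mathbb R^k$. Their squared lengths are the two variables in the first part.

2. Write $[d_+,d_-,x_3,\dots,x_{n+2}]=[x_1,\dots,x_{n+2}]\,C$. By (II.7), the first two rows of $C$ are

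$$\frac{\sqrt{r/2}}{\|y_1\|}(e_1+e_2)^T\qquad\text{and}\qquad\frac{\sqrt{r/2}}{\|y_2\|}(e_1-e_2)^T,$$

and its lower right $n\times n$ block is the identity. The two scalar factors have product $1/2$, so $|C|=-1$ and $C^TJC=e_1e_1^T-e_2e_2^T$. Also, $C^TAC$ is the Gram matrix of the new basis, namely $\operatorname{diag}(a-L,U-a,D)$. Since $A(t)=A+(t-a)J$,

$$C^TA(t)C=\operatorname{diag}(t-L,\;U-t,\;D). \tag{A.20}$$

This gives the criterion for positive definiteness and (II.10).

3. The matrix $C^TGC$ is the Gram matrix of $Td_+,Td_-,v_3,\dots,v_{n+2}$, so its first two diagonal entries are $S_+$ and $S_-$. By (A.20),

$$\operatorname{tr}\big(A(t)^{-1}G\big)=\operatorname{tr}\big((C^TA(t)C)^{-1}C^TGC\big)=\frac{S_+}{t-L}+\frac{S_-}{U-t}+\text{const}.$$

Substitution in (I.4) gives (II.11), whose derivative is (II.12). ∎

## APPENDIX B
## PROOF OF THEOREM 3

*Proof:* 1. Differentiate (II.12) at $t=a$. The terms from differentiating the denominators are constant multiples of $a_\pm-a$, so they have mean zero. The remaining two terms give (II.13).

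2. If the extra vectors are perpendicular to $x_1$ and $x_2$, then $Px_1=Px_2=0$. Thus $U=-L=\|x_1\|\|x_2\|$, just as for $n=0$. This proves the first part.

3. By (II.10), $(\log|A|)'=\frac1{a-L}-\frac1{U-a}$. The identity $u^2+v^2=2uv+(u-v)^2$ turns (II.13) into

$$\frac{2}{k\sigma_n^2}=\frac{2|D|}{|A|}+\big((\log|A|)'\big)^2. \tag{B.21}$$

For $i\ge3$, let $x_i^*$ be the component of $x_i$ perpendicular to $x_1,\dots,x_{i-1}$. The distance from $x_i$ to the span of these vectors is at most its distance to either of the lines spanned by $x_1$ and by $x_2$. Hence $\|x_i^*\|^2\le(1-s_i)\|x_i\|^2$.

As in the usual proof of Hadamard's inequality, replacing each $x_i$, $i\geq 3$, by $x_i^*$ is a unit triangular change of basis and preserves the Gram determinant. Since orthogonality gives $|D|=\prod_{i\ge3}\|x_i\|^2$,

$$0<\frac{|A|}{|D|}=\big(\|x_1\|^2\|x_2\|^2-a^2\big)\prod_{i\ge3}\frac{\|x_i^*\|^2}{\|x_i\|^2}\le\big(\|x_1\|^2\|x_2\|^2-a^2\big)\prod_{i\ge3}(1-s_i).$$

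Inserting this in (B.21), which is also the final step in [1], gives (II.15). ∎

## APPENDIX C
## PROOF OF THEOREM 5

*Proof:* 1. Almost surely $S_\pm>0$. Then (II.11) tends to $-\infty$ at both ends of $(L,U)$, so a maximizer exists. Every maximizer satisfies $l'(\hat a)=0$, which by (II.12) is $f(\hat a)=0$. The leading term of $f$ is $2t^3$.

This proves that $\hat a$ solves a cubic. The remaining steps only convert it to the form (II.17).

2. For symmetric $W$, linearity of the determinant in each of the first two rows gives

$$|W+tJ|=-|W^{(1)}|\,t^2-2|W^{(2)}|\,t+|W|. \tag{C.22}$$

Taking $W=F$ yields $\Delta(t):=|A(t)|=\alpha_1t^2+\alpha_2t+\alpha_3$.

For any square $W,Z$, linearity in rows and cofactor expansion show that the derivative of $|W+\varepsilon Z|$ at $\varepsilon=0$ is $N(W,Z)=\operatorname{tr}(\operatorname{adj}(W)Z)$. Taking $W=F+\varepsilon G$ in (C.22) and differentiating at $\varepsilon=0$ therefore yields

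$$B(t):=\operatorname{tr}\big(\operatorname{adj}(A(t))G\big)=\beta_1t^2+\beta_2t+\beta_3.$$

3. By (I.4), $l=-\frac k2(\log\Delta+B/\Delta)$. Together with (II.10) and (II.12), this gives

$$|D|^2f=-\frac2k\,\Delta^2l'=\Delta\Delta'+B'\Delta-B\Delta'$$

on $(L,U)$. The outer expressions are polynomials, so they agree everywhere. Multiplying out the last one gives (II.17). ∎

## APPENDIX D
## PROOF OF COROLLARY 4

*Proof:* The old matrix $A(t)$ is a principal submatrix of the new one. By Lemma 2, the new interval $(L,U)$ lies inside the old one, and both contain $a$. Formula (II.13) gives $\sigma_{n+1}^2\le\sigma_n^2$, with equality exactly when the two intervals have the same length.

That length is $2\|y_1\|\|y_2\|$. Enlarging the span leaves $y_j$ unchanged if $y_j\perp x$ and shortens it otherwise. This gives the equality condition. ∎

## APPENDIX E
## PROOF OF COROLLARY 6

*Proof:* 1. Put $\tilde a=h(a)a_++(1-h(a))a_-$. This is an average of $k$ independent variables, one for each row of $R$, with a common law that does not depend on $k$. By Lemma 2 and (II.13), its mean is $a$ and its variance is

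$$\frac2k\Big(h(a)^2(a-L)^2+(1-h(a))^2(U-a)^2\Big)=\sigma_n^2.$$

By the central limit theorem, both assertions hold for $\tilde a$.

2. Let $\delta=|a_+-a|+|a_--a|$, and let $K$ be a Lipschitz constant for $h$ on $[L,U]$. Since $0\le h\le1$, equation (II.19) gives $|\hat a-a|\le\delta$. Hence

$$|\hat a-\tilde a|=|h(\hat a)-h(a)|\,|a_+-a_-|\le K\delta^2.$$

The fourth central moment of $\chi_k^2/k$ is $12(k+4)/k^3$, so $\mathbb E[\delta^4]=O(k^{-2})$. Since $\sigma_n^2$ is a positive constant times $1/k$, it follows that $(\hat a-\tilde a)/\sigma_n\to0$ in mean square. Both assertions therefore pass from $\tilde a$ to $\hat a$. ∎
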